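# Collaborative Spacecraft Servicing with an Arbitrarily Small Thrust Margin: A Necessary and Sufficient Trackability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Servicing spacecraft must hold station on a target with unknown dynamics, although each servicer has limited thrust and senses only part of the relative geometry. This work determines which sensing architectures permit this with no more thrust than a fully informed spacecraft needs. The servicers have second-order dynamics, fixed linear position sensors known at design time, and a common clock. They have no velocity sensors and no communication. Thrust is bounded by $U$, and the unknown differential acceleration is any measurable signal bounded by $D$. A group of servicers is called *blind* if its measurements miss some motion of the group, and every outside motion looks to it like a motion of its own. Exact asymptotic tracking is shown to be achievable for every $U>D$ if and only if no group is blind. Convergence is then global and, after a finite transient, as fast as prescribed. For pairwise relative sensing, including one-way and rank-deficient links, any $U>2D$ suffices whenever some finite thrust does. Every critical ratio between one and two occurs. The general controller is obtained by an existence argument, without explicit bounds on its sampling rate.

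## 1 Introduction

On-orbit inspection, repair, and debris removal may be performed by teams of small spacecraft surrounding an uncooperative target. Each servicer typically measures a few components of a few relative positions. Relative velocity may be unavailable, radio links may fail, and the accelerations caused by drag, venting, and unmodeled gravity are unknown. Whether such a team can track the target depends on both its sensors and its thrusters.

Exact tracking of an unknown leader is commonly obtained by variable structure control with full relative measurements and sufficiently large gains (e.g., [3]). Partial and one-way measurements are harder to use. Recent results give local practical tracking from bearings without communication [4], and stability conditions for particular directed formation controllers [5].

Arbitrary linear sensing is the subject of decentralized control theory. Linear time-invariant stabilization is governed by fixed modes [6], which have a rank characterization [7]. Some fixed modes can be removed by signaling through the plant (e.g., [8, 9, 10]). Stabilization under saturation has been obtained by scaling and low-gain arguments (e.g., [11, 12]). These results do not determine the thrust needed against a persistent disturbance. A disturbance nearly as strong as the thrusters can keep the actuators saturated, and it can also erase signals sent by motion.

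The work in [1] studies second-order servicers that sense and communicate over a connected undirected graph, and that see the target through rank-deficient output matrices. It uses a rank condition called trackability, credited there to earlier work of Nino, Patil, and coauthors. Under this condition and further gain conditions, an observer and a deep neural network drive the errors from a set of initial conditions to a neighborhood of the origin. The work in [2] gives a cohomological counterpart for first-order agents with two-way partial sensing, again with convergence to a neighborhood. Neither imposes a thrust limit.

Trackability says that the pooled measurements determine the errors. It does not say that the information can reach the spacecraft that needs it. For example, suppose one servicer sees everything, while a second cannot see its own cross-track error. The first must indicate that error by moving. If its thrust is too weak, the second cannot distinguish this motion from its own drift.

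This work characterizes that obstruction for every fixed linear sensing architecture, with a common clock and worst-case measurable disturbances. Theorem 1 shows that every positive thrust margin suffices for global exact tracking, without communication or velocity measurements, exactly when a rank condition holds for every coalition of servicers. Theorem 2 characterizes when some finite thrust suffices, and gives the sharp factor two for pairwise sensing. In particular, trackability is necessary and sufficient for exact tracking with the sensors of [1] under bounded disturbances. More generally, any architecture that a linear decentralized controller can stabilize with unlimited thrust and no disturbance can track exactly with any positive margin.

## 2 Notation and Preliminaries

Let $\mathcal V\triangleq\{1,\dots,N\}$. The Euclidean norm and the cardinality of a set are both denoted by $|\cdot|$. For $x=(x_i)_{i\in\mathcal V}$ with $x_i\in\mathbb R^n$, let $\|x\|\triangleq\max_i|x_i|$, and let $x_S\triangleq(x_i)_{i\in S}$. Matrix norms are induced by $\|\cdot\|$ on block vectors and by $|\cdot|$ on sensor outputs.

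The analysis uses the Hahn–Banach, Riesz, and Tychonoff theorems, and two standard facts from probability.

1. A Borel probability measure on a compact metric space has regular conditional probabilities given a continuous map into another such space. Almost all of them are concentrated on the corresponding fibers.
2. If a bounded random vector in $\mathbb R^n$ lies almost surely in a set, then its mean is a finite convex combination of points of that set.

## 3 Problem Formulation

### 3.1 System Dynamics

Consider a target indexed by $0$ and servicers $i\in\mathcal V$, with positions in $\mathbb R^n$ and dynamics
$$\ddot q_0=f_0(q_0,\dot q_0,t),\qquad \ddot q_i=f_i(q_i,\dot q_i,t)+u_i,$$
where $f_0,\dots,f_N$ are unknown. Given constant standoff vectors $o_i$, the tracking errors $e_i\triangleq q_0+o_i-q_i$ satisfy
$$\ddot e=d-u,\qquad d_i\triangleq f_0-f_i. \tag{1}$$

**Assumption 1.** There are known constants $U,D>0$ such that $\|u(t)\|\le U$ and $\|d(t)\|\le D$. Every measurable $d$ satisfying this bound is admissible.

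### 3.2 Multi-Spacecraft Sensing Model

Servicer $i$ measures only
$$y_i=M_ie=\sum_{j\in\mathcal V}M_{ij}e_j, \tag{2}$$
where $M_i$ is a constant matrix with any number of rows. The *architecture* $M$ is the stack of the $M_i$. Write $i\to j$ if $j\ne i$ and $M_{ij}\ne0$. Let $\mathcal R(i)$ consist of $i$ and all servicers reachable from $i$ along these arrows.

The architecture is *pairwise* if $y_i$ consists of the vectors $C_{ij}(e_i-e_j)$ for $j\in\mathcal V\cup\{0\}$, where $e_0\triangleq0$. Up to known offsets, these are the partial relative positions $C_{ij}(q_j-q_i)$. The matrices $C_{ij}$ may be zero or rank deficient, and $C_{ji}$ need not be related to $C_{ij}$. In [1], $C_{ij}=C_{ji}\in\{0,I\}$ between servicers and $C_{i0}=b_iC_i$ with $b_i\in\{0,1\}$. The trackability condition there is $\operatorname{rank}\sum_i b_iC_i^\top C_i=n$.

A *coalition* is a nonempty set $S\subseteq\mathcal V$. With $B\triangleq\mathcal V\setminus S$, its pooled measurement is
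$$y_S=M_Se=M_{SS}e_S+M_{SB}e_B .$$

**Definition 1.** A coalition $S$ is *blind* if
$$\operatorname{rank}M_S=\operatorname{rank}M_{SS}<n|S|. \tag{3}$$
It is *closed* if $M_{SB}=0$, which includes the case $S=\mathcal V$. The target is *coalitionally trackable* if no coalition is blind.

Equivalently, $S$ is blind if $M_{SS}$ has a nontrivial kernel and
$$M_{SS}F+M_{SB}=0 \tag{4}$$
for some matrix $F$. For a closed coalition, one can take $F=0$.

### 3.3 Control Objective

A *strategy* consists of sampling times $0=t_0<t_1<\cdots$ tending to infinity, and a control law for each servicer. On $[t_k,t_{k+1})$, servicer $i$ applies a constant input with $|u_i|\le U$ that is a function of $y_i(t_0),\dots,y_i(t_k)$. The strategy is designed offline from $M$, $U$, and $D$. No messages are exchanged.

A strategy achieves *exact tracking* if $e(t)\to0$ and $\dot e(t)\to0$ for every initial condition and every admissible $d$. By scaling, solvability depends only on $M$ and $U/D$. The *critical thrust ratio* is
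$$\rho^*(M)\triangleq\inf\{U/D:\text{exact tracking is achievable}\},$$
with $\inf\emptyset=\infty$. If $U\le D$, a constant disturbance along a nonzero initial velocity error defeats every controller. Hence $\rho^*(M)\ge1$.

The unit of length is chosen so that $U=1$ in the design and in all proofs.

## 4 Control Design

The design has two layers. Suppose each servicer knows $M_i\xi$ for an unknown vector $\xi$. A probing maneuver first produces local vectors whose stack correlates positively with $\xi$. A multiscale thrust law then uses these vectors to cancel the disturbance on average. Throughout this section, $\theta\in(0,1)$ is a bound on the disturbance.

### 4.1 Information Structures

Following the partition model of knowledge (e.g., [13]), an *information structure* is a nonempty set $X$ of scenarios with equivalence relations $\sim_1,\dots,\sim_N$. The classes of $\sim_i$ are called $i$-cells. They collect the scenarios that servicer $i$ cannot distinguish.

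Let $\ell^\infty$ be the Banach space of all bounded maps $w:X\to(\mathbb R^n)^N$, with $\|w\|_\infty\triangleq\sup_\omega\|w(\omega)\|$. Define the closed subspaces
$$\mathcal U\triangleq\{u: u_i\text{ is constant on each }i\text{-cell, for all }i\},$$
$$\mathcal Y\triangleq\{w: M_iw\text{ is constant on each }i\text{-cell, for all }i\}.$$
Thus $\mathcal U$ contains the inputs that the servicers can select, and $\mathcal Y$ contains the motions that reveal nothing new.

The structure is *$\theta$-masked* if, for every $u\in\mathcal U$, some $w\in\mathcal Y$ satisfies $\|w-u\|_\infty\le\theta\|u\|_\infty$. An *averaging* is a linear projection of $\ell^\infty$ onto $\mathcal U$ with norm at most one.

**Definition 2.** The architecture is *$\theta$-resolving* if, in every $\theta$-masked structure, every averaging is injective on $\mathcal Y$.

**Lemma 1.** *If the target is coalitionally trackable, then $M$ is $\theta$-resolving for every $\theta\in(0,1)$.*

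*Proof.* Fix a $\theta$-masked structure, and let $\kappa\triangleq(1+\theta)/(1-\theta)$.

*Step 1: every averaging maps $\mathcal Y$ onto $\mathcal U$, with a uniform bound.* Let $P$ be an averaging and let $u^0=u\in\mathcal U$. Given $u^k\in\mathcal U$, choose $w^k\in\mathcal Y$ with $\|w^k-u^k\|_\infty\le\theta\|u^k\|_\infty$, and set
$$u^{k+1}\triangleq u^k-Pw^k=P(u^k-w^k).$$
Then $\|u^k\|_\infty\le\theta^k\|u\|_\infty$. Hence $w\triangleq\sum_kw^k$ satisfies
$$w\in\mathcal Y,\qquad Pw=u,\qquad \|w\|_\infty\le\kappa\|u\|_\infty. \tag{5}$$

*Step 2: one averaging is injective on $\mathcal Y$.* Well-order $X$. Let $(P_0w)_i(\omega)$ be the value of $w_i$ at the first element of the $i$-cell of $\omega$. This defines an averaging. The following claim is proved by transfinite induction on $\omega$:

> If $w\in\mathcal Y$ and $P_0w$ vanishes at all $\omega'\le\omega$, then $w(\omega)=0$.

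Assume the claim for all predecessors of $\omega$. Let $B$ be the set of $j$ for which $\omega$ is first in its $j$-cell, and let $S\triangleq\mathcal V\setminus B$. Then $w_B(\omega)=(P_0w)_B(\omega)$ for every $w$. This proves the claim if $S$ is empty, so assume that it is not.

Suppose $w\in\mathcal Y$ and $P_0w$ vanishes at all $\omega'<\omega$. By induction, so does $w$. For $i\in S$, the $i$-cell of $\omega$ contains an earlier element, and hence $M_iw(\omega)=0$. Therefore
$$M_{SS}w_S(\omega)+M_{SB}(P_0w)_B(\omega)=0. \tag{6}$$

Given any $b\in(\mathbb R^n)^B$, define $u\in\mathcal U$ by setting $u_j=b_j$ on the $j$-cell of $\omega$ for each $j\in B$, with all other values zero. By the definition of $B$, this $u$ vanishes at all $\omega'<\omega$. Step 1 gives $w\in\mathcal Y$ with $P_0w=u$, and (6) places $M_{SB}b$ in the range of $M_{SS}$. Thus $\operatorname{rank}M_S=\operatorname{rank}M_{SS}$. Since $S$ is not blind, $M_{SS}$ is injective.

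Now let $w$ be as in the claim. Then $w_B(\omega)=0$, and (6) gives $w_S(\omega)=0$. This completes the induction, so $P_0$ is injective on $\mathcal Y$.

*Step 3: every averaging is injective on $\mathcal Y$.* This step is a form of the method of continuity (cf. [14, Section 5.2]). Given an averaging $P$, each $P_s\triangleq(1-s)P_0+sP$ with $s\in[0,1]$ is an averaging. If $P_s$ is injective on $\mathcal Y$, then (5) gives $\|w\|_\infty\le\kappa\|P_sw\|_\infty$ for all $w\in\mathcal Y$. Any $w\in\mathcal Y$ with $P_{s'}w=0$ then satisfies
$$\|w\|_\infty\le\kappa\|(P_s-P_{s'})w\|_\infty\le2\kappa|s-s'|\,\|w\|_\infty .$$
Hence $P_{s'}$ is injective on $\mathcal Y$ whenever $|s-s'|<1/(2\kappa)$. Finitely many such steps lead from $P_0$ to $P$. ∎

### 4.2 Probing Maneuver

The maneuver proceeds in rounds $k=1,2,\dots$. For each $i$ and $k$, fix a finite set $Q_{i,k}$ containing a point within $1/k$ of every $M_ix$ with $\|x\|\le3$. In round $k$, servicer $i$ stores a *record* $(\alpha_i^k,\beta_i^k)\in Q_{i,k}^2$. Its *view* $v_i^k$ is the list of its first $k$ records, and $v_i$ is the infinite list.

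A *rule of memory $m\ge0$* is a tuple $p=(p_i)$, where $p_i$ maps lists of $m$ records to rational points of the closed unit ball of $\mathbb R^n$. There are countably many rules. Fix a sequence $p^1,p^2,\dots$ in which every rule occurs infinitely often and $p^k$ has memory less than $k$. A rule acts on a longer view by reading its initial segment.

An *execution* consists of an input $\xi$ with $\|\xi\|\le3$, responses $w^k$, and records such that, for all $i$ and $k$,
$$|w_i^k-p_i^k(v_i^{k-1})|\le\theta,\qquad |\alpha_i^k-M_i\xi|\le\frac3k,\qquad |\beta_i^k-M_iw^k|\le\frac3k. \tag{7}$$
Every finite execution extends to an infinite one, by taking each later response equal to the prescribed input.

**Lemma 2.** *Let $M$ be $\theta$-resolving and let $\delta>0$. There exist an integer $m\ge1$, a constant $L$, and maps $\lambda_i$ from $m$-round views to $\mathbb R^n$ such that every execution of $m$ rounds satisfies*
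$$\sum_i|\lambda_i(v_i^m)|\le L,\qquad \sum_i\lambda_i(v_i^m)^\top\xi_i\ge\|\xi\|-\delta. \tag{8}$$

The separation step in the proof is of the kind used to relate common priors to bets (e.g., [15]).

*Proof.* The set $\Omega$ of infinite executions is closed in a countable product of compact metric spaces, so it is compact and metrizable. As $m$ and the $\lambda_i$ vary, the functions $\sum_i\lambda_i(v_i^m)^\top\xi_i$ form a linear subspace $\mathcal E$ of $C(\Omega)$. There are finitely many $m$-round views, so the bound $L$ is automatic. It suffices to show that $\mathcal E$ meets the open convex set
$$\mathcal O\triangleq\{f\in C(\Omega):f>\|\xi\|-\delta\text{ on }\Omega\}.$$

Suppose it does not. Then some continuous linear functional vanishes on $\mathcal E$ and is positive on $\mathcal O$. Since $\mathcal O$ is invariant under adding nonnegative functions, this functional is a positive multiple of a probability measure $\mu$. Positivity on $\mathcal O$ gives $\mathbb E_\mu\|\xi\|\ge\delta$. Vanishing on $\mathcal E$ gives $\mathbb E_\mu[\xi_i\mid v_i^m]=0$ for every $m$. Thus
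$$\mathbb E_\mu\|\xi\|\ge\delta,\qquad \mathbb E_\mu[\xi_i\mid v_i]=0\quad\text{for all }i. \tag{9}$$

*Step 1: an averaging that annihilates $\xi$.* Let $\mu_i^\omega$ be the conditional probability given $v_i=v_i(\omega)$. There is a Borel set $X_0$ of full measure on which each $\mu_i^\omega$ is concentrated on its fiber and gives $\xi_i$ mean zero. Define
$$X_{l+1}\triangleq\{\omega\in X_l:\mu_i^\omega(X_l)=1\text{ for all }i\},\qquad X\triangleq\bigcap_lX_l .$$
Then $\mu(X)=1$, and $\mu_i^\omega(X)=1$ for every $\omega\in X$.

On $X$, let $\omega\sim_i\omega'$ mean $v_i(\omega)=v_i(\omega')$. Each $i$-cell carries a probability measure under which $\xi_i$ has mean zero. The cell therefore contains finitely many points, with convex weights, at which the weighted mean of $\xi_i$ is zero. Fix such a choice in every cell, and let $(Pw)_i$ be the corresponding weighted mean of $w_i$. Then $P$ is an averaging and $P\xi=0$. Moreover $\xi\in\mathcal Y$, because $M_i\xi=\lim_k\alpha_i^k$ is determined by $v_i$.

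*Step 2: the structure is $\theta$-masked.* By homogeneity, consider $u\in\mathcal U$ with $\|u\|_\infty=1$. Let $Z\subseteq X$ be finite and let $\eta>0$. Distinct views occurring in $Z$ already differ after a common finite number of rounds. Hence some rule prescribes inputs within $\eta$ of $u(\omega)$ at every $\omega\in Z$. This rule is used in some round $k\ge6/\eta$. By (7), the map $w\triangleq w^k$ satisfies $\|w\|_\infty\le2$ and, for $\omega,\omega'\in Z$,
$$\|w(\omega)-u(\omega)\|\le\theta+\eta,\qquad |M_iw(\omega)-M_iw(\omega')|\le\eta\quad\text{if }\omega\sim_i\omega' .$$
As $Z$ and $\eta$ vary, these conditions define closed subsets of the compact product $\{\|x\|\le2\}^X$ with the finite intersection property. A point of their intersection is a map $w\in\mathcal Y$ with $\|w-u\|_\infty\le\theta$.

Since $M$ is $\theta$-resolving, $P\xi=0$ implies $\xi=0$ on $X$. This contradicts (9). ∎

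### 4.3 Multiscale Thrust Law

Let $M$ be $\theta$-resolving. Define
$$\varepsilon\triangleq1-\theta,\qquad c\triangleq\frac{\varepsilon}{20},\qquad \delta\triangleq\frac c{16},\qquad \Lambda\triangleq1+\max_i\|M_i\|,$$
and take $m$, $L$, and $\lambda_i$ from Lemma 2. Select positive integers $G,K,W$ such that
$$G\ge\frac{24}c,\qquad 3(2L+1)\sqrt{\frac NK}\le\delta,\qquad W\ge\max\Big\{\frac{8(2m+1)}{\varepsilon},\,8m\Lambda\Big\}. \tag{10}$$

A *stage* of length $T$ is divided into $G$ equal *epochs*. Each epoch has $J\triangleq2^K$ *slots* of length $\tau\triangleq T/(GJ)$. Each slot has $W$ sampling periods of length $h\triangleq\tau/W$. Every sample of $y_i$ is allowed an error of norm at most
$$\frac{h^2}{4m}=c_0T^2,\qquad c_0\triangleq\frac1{4m(GJW)^2}. \tag{11}$$

**Reference.** Measure time from the start of the stage. With $s\triangleq t/T$, define
$$r(t)\triangleq(1-3s^2+2s^3)\,e(0)+T(s-2s^2+s^3)\,\dot e(0). \tag{12}$$
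This cubic joins $(e(0),\dot e(0))$ to $(0,0)$, and on $[0,T]$ it satisfies
$$\|r\|\le\|e(0)\|+T\|\dot e(0)\|,\quad \|\dot r\|\le\frac{3\|e(0)\|}{2T}+\|\dot e(0)\|,\quad \|\ddot r\|\le\frac{6\|e(0)\|}{T^2}+\frac{4\|\dot e(0)\|}{T}. \tag{13}$$

Fix an epoch, and let $a$ be the mean of $\ddot r$ over it. For $j=0,\dots,J-1$, let $x^j$ be the mean of $\ddot e-a$ over slot $j$.

Let $\mathcal I$ be the set of dyadic intervals of $\{0,\dots,J-1\}$ with at least two elements. The left and right halves of $I\in\mathcal I$ are denoted by $I^-$ and $I^+$, and $\bar x(I)$ denotes the mean of $x^j$ over $j\in I$. Each $j\ge1$ is the first element of $I^+$ for exactly one $I\in\mathcal I$.

**Control input.** In slot $j$, servicer $i$ acts as follows.

1. It coasts for one sampling period. It estimates $M_i\dot e$ at the start of the slot by a forward difference.
2. If $j\ge1$, it takes the interval $I$ whose right half begins at $j$, and performs $m$ probing rounds with input $\xi=\bar x(I^-)$. In round $k$, starting at time $t$, it applies $u_i=p_i^k(v_i^{k-1})$ for time $2h$. The response is
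$$w^k\triangleq-\frac{e(t+2h)-2e(t+h)+e(t)}{h^2}.$$
It records the points of $Q_{i,k}$ nearest to its estimates of $M_i\xi$ and $M_iw^k$. After round $m$, it stores $\lambda_i^I\triangleq\lambda_i(v_i^m)$.
3. For the rest of the slot, it applies
$$u_i=\frac{\sigma_i^j}{|\sigma_i^j|},\qquad \sigma_i^j\triangleq\sum_{I\in\mathcal I:\ j\in I^+}\lambda_i^I, \tag{14}$$
with $u_i=0$ if $\sigma_i^j=0$.

The vectors $M_ia$, $M_ix^l$ for $l<j$, and $M_iw^k$ are known linear combinations of values of $M_ie$ and $M_i\dot e$. Their estimates are obtained by substituting the samples and forward differences of $y_i$. The law therefore uses only the past measurements of servicer $i$. It is defined, and respects the thrust bound, for all measurement values.

## 5 Stability Analysis

Define the scaled error
$$E_T(t)\triangleq\max\Big\{\frac{\|e(t)\|}{T^2},\ \frac{\|\dot e(t)\|}{T}\Big\}.$$
The next proof uses the fact that adjacent block averages of a bounded sequence nearly agree at most dyadic scales. This idea comes from adversarial prediction [16, 17].

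**Lemma 3.** *Let $M$ be $\theta$-resolving. Suppose $\|d\|\le\theta$ during a stage of length $T$, the measurement errors are at most $c_0T^2$, and $E_T(0)\le c$. Then $E_T(t)\le3c$ on $[0,T]$, and $E_{T/2}(T)\le c$.*

*Proof.* By (13), $\|\ddot r\|\le10c=\varepsilon/2$, so $\|a\|\le\varepsilon/2$. Since $\|\ddot e\|\le2$, it follows that $\|\ddot e-a\|\le3$ and $\|x^j\|\le3$.

*Step 1: the probing rounds are executions.* The response $w^k$ equals $u$ minus a weighted mean of $d$, which gives the first inequality in (7). By (11), the estimate of $M_iw^k$ has error at most $1/m$.

Each forward difference estimates $M_i\dot e$ with error at most $\|M_i\|h+h/(2m)\le\Lambda h$. The estimate of $M_ia$ therefore has error at most $6c_0+4\Lambda h/T\le6\Lambda/W$. Hence the estimate of each $M_ix^l$, and of $M_i\xi$, has error at most
$$\frac{2\Lambda h}{\tau}+\frac{6\Lambda}W=\frac{8\Lambda}W\le\frac1m .$$
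Rounding to $Q_{i,k}$ leaves an error of at most $1/k+2/m\le3/k$. Thus (7) holds, and (8) applies to $\lambda^I$ with $\xi=\bar x(I^-)$.

*Step 2: the thrust dominates in each slot.* While (14) is applied,
$$(\sigma_i^j)^\top(\ddot e_i-a_i)\le\Big(\theta-1+\frac\varepsilon2\Big)|\sigma_i^j|=-\frac\varepsilon2|\sigma_i^j| .$$
The remaining fraction of the slot is at most $(2m+1)/W\le\varepsilon/8$, and there the left side is at most $3|\sigma_i^j|$. Averaging over the slot yields
$$(\sigma_i^j)^\top x_i^j\le\Big(\frac{3\varepsilon}8-\frac{7\varepsilon}{16}\Big)|\sigma_i^j|\le0 .$$
Summing over $i$ and $j$ gives
$$\sum_{I\in\mathcal I}|I|\,(\lambda^I)^\top\bar x(I^+)\le0. \tag{15}$$

*Step 3: the mean acceleration error is small.* Define $\Delta_I$ by $\bar x(I^\pm)=\bar x(I)\pm\Delta_I$. By (8),
$$(\lambda^I)^\top\bar x(I^+)\ge\|\bar x(I^-)\|-\delta-2L\|\Delta_I\|\ge\|\bar x(I)\|-\delta-(2L+1)\|\Delta_I\|. \tag{16}$$

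Let $\bar x$ be the mean of the $x^j$ over the epoch. The intervals of each of the $K$ lengths partition the epoch. Hence $\sum_I|I|=KJ$ and $\sum_I|I|\,\|\bar x(I)\|\ge KJ\|\bar x\|$. Orthogonality of the Haar functions gives
$$\sum_I|I|\,|\Delta_I|^2\le\sum_j|x^j|^2\le9NJ .$$
By the Cauchy–Schwarz inequality, $\sum_I|I|\,\|\Delta_I\|\le3J\sqrt{NK}$. Substituting (16) into (15) and using (10) yields
$$\|\bar x\|\le\delta+3(2L+1)\sqrt{N/K}\le2\delta .$$

*Step 4: contraction.* Over a complete epoch, $\dot e-\dot r$ changes by $(T/G)\bar x$. Over part of an epoch, it changes by at most $3T/G$ in norm. Since $e-r$ and $\dot e-\dot r$ vanish initially,
$$\|\dot e-\dot r\|\le2\delta T+\frac{3T}G\le\frac{cT}4,\qquad \|e-r\|\le\frac{cT^2}4$$
on $[0,T]$. Together with (13), these bounds give $E_T\le3c$. Since $r(T)=\dot r(T)=0$, they also give $E_{T/2}(T)\le c$. ∎

**Lemma 4.** *Let Assumption 1 hold, and let $M$ be $\theta$-resolving for some $\theta\in(D/U,1)$.*

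*(i) Suppose the measurements are exact. For every positive nonincreasing function $\psi$, there is a strategy with the following property. For every initial condition there is a time $t^*$ such that, for all admissible $d$,*
$$\|e(t)\|+\|\dot e(t)\|\le\psi(t)\qquad\text{for all }t\ge t^*.$$

*(ii) There is a constant $\Gamma$ such that, for all $R,\nu>0$, some periodically sampled strategy has the following property. If $\|e(0)\|,\|\dot e(0)\|\le R$ and the measurement errors are at most $\nu$, then after a finite time, for all admissible $d$,*
$$\|e(t)\|\le\Gamma\nu,\qquad\|\dot e(t)\|\le\Gamma\sqrt\nu .$$

*Proof.* (i) Coast on $[0,1]$. For $k\ge1$, let phase $k$ be the interval $[k!,(k+1)!]$, of length $\ell_k\triangleq k\cdot k!$. Choose a nonincreasing sequence $T_k\in(0,1]$ such that $\ell_k/T_k$ is an integer and
$$2\ell_{k+1}T_k\le\psi\big((k+2)!\big).$$
Add the times $k!-cT_k$ to the sampling schedule, and define
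$$\hat v_k\triangleq\frac{e(k!)-e(k!-cT_k)}{cT_k},\qquad\text{so that}\quad\|\hat v_k-\dot e(k!)\|\le cT_k .$$
Let $r_k$ be the cubic of the form (12) that joins $(e(k!),\hat v_k)$ to $(0,0)$ over phase $k$. Servicer $i$ knows $M_ir_k$ exactly. During the phase, the servicers run consecutive stages of length $T_k$ on the signals $y_i-M_ir_k$. The controlled error is then $e-r_k$, and its disturbance is $d-\ddot r_k$.

The bound $\|\ddot e\|\le2$ holds in every phase. Hence $\|e(k!)\|=O((k!)^2)$ and $\|\hat v_k\|=O(k!)$, with constants depending only on the initial condition. By (13), $\|\ddot r_k\|=O(1/k)$. There is therefore an index $k_0$, independent of $d$, such that $\|d-\ddot r_k\|\le\theta$ for all $k\ge k_0$.

For such $k$, the error $e-r_k$ starts the phase with scaled error $E_{T_k}\le c$. Since $E_T\le E_{T/2}$, Lemma 3 applies to every stage of the phase. It gives
$$\|e-r_k\|\le3cT_k,\qquad\|\dot e-\dot r_k\|\le3cT_k .$$
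In particular, $\|e((k+1)!)\|\le3cT_k$ and $\|\hat v_{k+1}\|\le4cT_k$. Applying (13) to $r_{k+1}$ shows that, throughout phase $k+1$,
$$\|e(t)\|+\|\dot e(t)\|\le22c\,\ell_{k+1}T_k\le\psi\big((k+2)!\big)\le\psi(t).$$
This proves (i) with $t^*=(k_0+1)!$.

(ii) Let $T_\infty\triangleq\sqrt{\nu/c_0}$. Choose $T_0=2^lT_\infty$, with $l\ge0$ an integer, such that $R\le c\min\{T_0,T_0^2\}$. Run stages of lengths $T_0,T_0/2,\dots,T_\infty$, and then repeat the length $T_\infty$ indefinitely. All sampling times are multiples of $T_\infty/(GJW)$. Lemma 3 applies to every stage by induction. After time $2T_0$, it gives $\|e\|\le3c\nu/c_0$ and $\|\dot e\|\le3c\sqrt{\nu/c_0}$. ∎

**Theorem 1.** *Consider the system (1), (2) under Assumption 1. Exact tracking is achievable for every $U>D$ if and only if the target is coalitionally trackable. More precisely:*

*(a) If no coalition is blind, then conclusions (i) and (ii) of Lemma 4 hold for every $U>D$.*

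*(b) Suppose $S$ is blind, $F$ satisfies (4), and*
$$1<\frac UD<1+\frac1{\|F\|},$$
*where $1/0\triangleq\infty$. Then, for every strategy, some admissible disturbance gives $\limsup_{t\to\infty}\|e(t)\|/t^2>0$ from zero initial error.*

*Proof.* Part (a) follows from Lemmas 1 and 4. Exact tracking is obtained by taking, for example, $\psi(t)=\mathrm e^{-t}$.

For (b), recall that $U=1$. The hypothesis says that $\gamma\triangleq D-(1-D)\|F\|$ is positive. Take $z\in\ker M_{SS}$ with $\|z\|=1$. Consider two runs from zero initial error, labeled $+$ and $-$, with
$$d_B=Du_B,\qquad d_S=-(1-D)Fu_B\pm\gamma z .$$
Here $u_B$ is the input in the run concerned. These relations define $d$ successively on the sampling intervals, and $\|d\|\le D$.

Let $\zeta\triangleq e_S-Fe_B$. By (1) and (4),
$$\ddot\zeta=\pm\gamma z-u_S,\qquad y_S=M_{SS}\zeta,\qquad \ddot y_S=-M_{SS}u_S .$$
Induction over the sampling intervals shows that $y_S$ and $u_S$ coincide in the two runs. Therefore $\zeta^+(t)-\zeta^-(t)=\gamma t^2z$. Since $\|\zeta\|\le(1+\|F\|)\|e\|$, the conclusion holds in at least one run. ∎

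When a blind coalition exists, a larger thrust may still allow the other servicers to inform it.

**Theorem 2.** *Under Assumption 1, $\rho^*(M)<\infty$ if and only if no closed coalition is blind. If this condition holds and the architecture is pairwise, then conclusions (i) and (ii) of Lemma 4 hold for every $U>2D$. Thus every pairwise architecture has*
$$\rho^*(M)\in[1,2]\cup\{\infty\}.$$

*Proof.* A closed blind coalition gives $\rho^*=\infty$, by Theorem 1(b) with $F=0$. Suppose there is none.

For each arrow $i\to j$, choose a row $\pi=(\pi_1,\dots,\pi_N)$ of $M_i$ whose block $\pi_j$ is nonzero. Take $\theta\in(0,1)$ such that all these choices satisfy
$$|\pi_j|>\theta\sum_l|\pi_l|. \tag{17}$$
In a pairwise architecture, such a row has exactly two nonzero blocks, of equal norm. Every $\theta<1/2$ then satisfies (17). By Lemma 4, it suffices to show that $M$ is $\theta$-resolving.

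Consider a $\theta$-masked structure. Suppose $i\to j$ and $\omega\sim_i\omega'$, but $\omega\not\sim_j\omega'$. Define $u\in\mathcal U$ by setting $u_j=\pi_j^\top/|\pi_j|$ on the $j$-cell of $\omega$ and $u_j=-\pi_j^\top/|\pi_j|$ on the $j$-cell of $\omega'$, with all other values zero. A corresponding $w\in\mathcal Y$ satisfies
$$0=\pi\big(w(\omega)-w(\omega')\big)\ge2|\pi_j|-2\theta\sum_l|\pi_l|>0,$$
which is impossible.

Hence $\omega\sim_i\omega'$ implies $\omega\sim_j\omega'$ for every $j\in S\triangleq\mathcal R(i)$. The coalition $S$ is closed and not blind, so $M_{SS}$ is injective. For any $w\in\mathcal Y$, the equality $M_Sw(\omega)=M_Sw(\omega')$ now gives $w_i(\omega)=w_i(\omega')$. Thus $\mathcal Y\subseteq\mathcal U$, and every averaging is the identity on $\mathcal Y$. ∎

**Corollary 1.** *Under Assumption 1, conclusions (i) and (ii) of Lemma 4 hold for every $U>D$ in each of the following cases.*

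*(a) $\operatorname{rank}M_S\ge n|S|$ for every coalition $S$. This holds whenever (1), (2), with $d=0$ and unlimited thrust, can be stabilized by a decentralized linear time-invariant controller.*

*(b) The architecture is pairwise, $C_{ij}=C_{ji}$ for $i,j\in\mathcal V$, and $\operatorname{rank}M=nN$.*

*(c) The architecture is pairwise, $C_{ij}\in\{0,I\}$ for $i,j\in\mathcal V$, $C_{i0}=b_iC_i$ with $b_i\in\{0,1\}$, and*
$$\operatorname{rank}\sum_{j\in\mathcal R(i)}b_jC_j^\top C_j=n\qquad\text{for every }i. \tag{18}$$

*If the rank condition fails in (b) or (c), then $\rho^*=\infty$.*

*Proof.* (a) The rank inequality excludes (3). If it fails for $S$, then the stack of the matrices $K_iM_i$ is singular for every feedback $u_i=K_iy_i$, because its $S$-rows are dependent. Zero is then a fixed mode. A plant with a fixed mode in the closed right half-plane has no stabilizing decentralized linear time-invariant controller [6].

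(b) Extend $z\in\ker M_{SS}$ by zero. Every measurement involving a member of $S$ is also made, up to sign, by a member of $S$. Hence $Mz=0$, so $z=0$. If $M$ is not injective, then $\mathcal V$ is closed and blind.

(c) Extend $z\in\ker M_{SS}$ by zero, and suppose $z_i\ne0$. Then $i\in S$, and each arrow $i\to j$ forces $z_j=z_i\ne0$, so $j\in S$. Repeating this shows that $z$ is constant on $\mathcal R(i)\subseteq S$. Thus $b_jC_jz_i=0$ for all $j\in\mathcal R(i)$, contradicting (18). If (18) fails at $i$, a constant vector in the common kernel shows that the closed coalition $\mathcal R(i)$ is blind. ∎

For a connected undirected graph, (18) is exactly the trackability condition of [1].

**Remark 1 (local bounds and nonlinear sensors).** The sufficiency results have a local form. Suppose $\|d\|\le D$ holds only while $(e,\dot e)$ is near the origin, and $y_i=M_ie+o(\|e\|)$. In a stage starting with $E_T\le c$, the bound $\|\ddot e\|\le2$ gives $\|e\|\le2T^2$ and $\|\dot e\|\le3T$. For small $T$, the trajectory therefore stays where the bound on $d$ is valid, and the sensor remainder is below $c_0T^2$. Lemma 3 then applies. Halving the stage length once per unit time gives exponential convergence to zero from sufficiently small initial errors. This covers range and bearing sensors whose Jacobian at the desired formation has no blind coalition.

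## 6 Example

This example shows that every value in $(1,2]$ is a critical ratio. In particular, the factor two in Theorem 2 is sharp.

Let $n=3$ and $N=2$, and let $g_1,g_2$ be unit vectors at an angle $\varphi\in(0,\pi/2]$. Servicer 1 measures the full relative positions of the target and of servicer 2. Servicer 2 measures one component relative to servicer 1 and one relative to the target:
$$y_1=(e_1,\ e_1-e_2),\qquad y_2=\big(g_1^\top(e_2-e_1),\ g_2^\top e_2\big).$$

**Proposition 1.** *This architecture has $\rho^*=1+\sin\varphi$.*

*Proof.* The coalition $S=\{2\}$ is blind, since $\operatorname{rank}M_S=\operatorname{rank}M_{SS}=2$. Let $g$ be the unit vector in the span of $g_1,g_2$ with $g_2^\top g=0$ and $g_1^\top g=\sin\varphi$. Then $F=gg_1^\top/\sin\varphi$ satisfies (4) and has norm $1/\sin\varphi$. Theorem 1(b) gives $\rho^*\ge1+\sin\varphi$.

For the reverse inequality, let $\theta<1/(1+\sin\varphi)$ and consider a $\theta$-masked structure. Suppose $\omega\sim_2\omega'$ but $\omega\not\sim_1\omega'$. Set $u_1=g_1$ on the $1$-cell of $\omega$ and $u_1=-g_1$ on the $1$-cell of $\omega'$, with all other values zero. For a corresponding $w\in\mathcal Y$, the difference $\Delta\triangleq w(\omega)-w(\omega')$ satisfies $|\Delta_2|\le2\theta$ and $g_2^\top\Delta_2=0$. Hence
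$$2(1-\theta)\le g_1^\top\Delta_1=g_1^\top\Delta_2\le2\theta\sin\varphi,$$
contradicting the choice of $\theta$.

Every $2$-cell therefore lies in a $1$-cell. Since $M_1$ is injective, every $w\in\mathcal Y$ is constant on $1$-cells, so $\mathcal Y\subseteq\mathcal U$. Thus $M$ is $\theta$-resolving, and Lemma 4 gives $\rho^*\le1+\sin\varphi$. ∎

If the two servicers shared their measurements, Corollary 1(a) would give $\rho^*=1$. The absence of a radio link therefore raises the thrust threshold of this team by exactly $D\sin\varphi$.

## 7 Conclusion

For second-order servicers with fixed linear position sensing and a common clock, the absence of blind coalitions is necessary and sufficient for exact tracking with every positive thrust margin. No velocity measurements, communication, or model beyond an acceleration bound are required. For pairwise sensing, the critical thrust ratio is either infinite or lies in $[1,2]$, and every value in that interval occurs.

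These are solvability results. The general probing maneuver comes from a compactness argument, its design uses the whole architecture, and the resulting sampling rates are very high. The lower bounds use disturbances that may switch as quickly as the thrusters. Efficient controllers, and a formula for $\rho^*$ for an arbitrary architecture with blind coalitions, remain open.
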